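# The communication cost of almost perfect speedup in best-first branch and bound

Claude

*Autonomous unpublished manuscript*

## Introduction

Methods for verified global optimization subdivide the search region into boxes. They discard a box when its lower bound exceeds the best known upper bound. The best-first strategy always handles the box with the smallest lower bound, and so avoids unnecessary work.

For a parallel version on distributed memory, Ibraev [8, Section 4.2] lists three requirements. No processor should be idle, the total work should not exceed the serial work, and there should be little communication. He remarks that these are hard to meet together, and he proposes a method that transfers boxes only on demand. Its efficiency is supported by experiments.

In this work we determine how well the three requirements can be met in the worst case. We consider search trees of bounded degree, with a known bound $h$ on the height, which can be explored only by handling boxes. Handling a box and sending or reading a message each take one step, and local bookkeeping is free. Let $n$ be the number of boxes handled by the serial method and $p$ the number of processors.

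The main result gives the price of efficiency $1-\varepsilon$. Let $C$ be the smallest number such that some method needs expected time at most $(1+\varepsilon)n/p+C$, and at most $C$ messages in expectation, on every such tree. We prove

$$C=\exp\big(\varepsilon^{-1/2+o(1)}\big)\qquad(\varepsilon\to0),$$

provided that $p$ exceeds an absolute constant, $h\ge\varepsilon^{-3}$, and $p$, $h$ and the message length are polynomial in $1/\varepsilon$. In this range $n$ can still be exponential in $h$. Thus $C$ messages bring the loss of efficiency down to about $1/\log^2C$, and no method does essentially better.

We prove two further results.

- For every fixed $\varepsilon$, expected time $(1+\varepsilon)n/p+\tilde O(h)$ is attained with $\tilde O(ph)$ messages, where $\tilde O$ hides powers of $\log(nph)$. The number of messages is optimal up to such factors when $p$ exceeds an absolute constant.
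- Our methods are randomized and deliberately handle some boxes more than once. Both features are needed. On suitable trees of height $O(\log n)$, a method that handles each box once needs $\Omega(n^{1/3})$ messages for any constant efficiency, if $p$ is large enough. A deterministic method with even $p$ needs $\Omega(n)$ messages for time $1.01\,n/p$.

The lower bounds concern abstract search trees. We do not claim that these trees arise from a particular objective function. The constants in the upper bounds are large, and we report no experiments.

Section 1 fixes the model and Section 2 reviews existing approaches. Section 3 presents the new methods. Section 4 contains the lower bounds, and Section 5 compares the results.

## 1 Background

### 1.1 The Search Problem

We write $\log$ for the binary logarithm. The constant $\Delta\ge2$ is fixed, and implied constants may depend on it.

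**Definition 1.** A *search tree* is a rooted tree of height at most $h$ in which every node has at most $\Delta$ children. Its nodes are called *boxes*. A box $v$ has a lower bound $lb(v)$ and an upper bound $ub(v)\in[lb(v),\infty]$. Lower bounds do not decrease from parent to child. *Handling* $v$ returns $ub(v)$ and the children of $v$ with their lower bounds.

In verified global optimization, $lb(v)$ comes from an inclusion function and $ub(v)$ from an evaluation at a point of the box. Boxes that are accepted, or removed by an accelerating device, are leaves. As in [11], the tree does not depend on the order in which it is explored.

The *name* of a box is the sequence of child numbers that leads to it. We order the boxes by lower bound, then by depth, then by name, and obtain $v_1\prec v_2\prec\cdots$.

A box is *necessary* if its lower bound is at most $\min_v ub(v)$. The necessary boxes are $v_1,\dots,v_n$, and the serial best-first method handles exactly these. A search is *finished* when all of them have been handled. Let $\tilde f$ be the smallest upper bound found so far. Then the search is finished if and only if every box with $lb(v)\le\tilde f$ has been handled. The number $n$ is not known in advance.

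### 1.2 The Parallel Computer

There are $p\ge2$ processors with a common clock and access to common random bits. A processor *holds* the root, the children of the boxes it has handled, and the boxes it has received. In one step it can handle a box that it holds, send one message, or read one waiting message. Other local computation is free. The results may remain distributed at the end.

A message has at most $w$ bits and transfers at most one box, identified by its name. We assume that $w\ge h+\log p$ and that a message has room for a constant number of names, bounds and counters.

**Definition 2.** A method is *$(\varepsilon,C)$-efficient* if, on every search tree of height at most $h$, its expected time is at most $(1+\varepsilon)n/p+C$ and its expected number of messages is at most $C$.

## 2 Existing Parallel Approaches

**Approaches for verified global optimization.** The centralized mediator of Berner [2], the challenge leadership model of Ibraev [8], and the other approaches surveyed in [8] balance the load by transferring unhandled boxes. Each box is handled once. Eckstein [4] studies experimentally how much communication parallel branch and bound needs. Jinnai and Fukunaga [9] study the trade-off between communication and extra work in parallel best-first search.

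**Random allocation.** Karp and Zhang [11] send every new box to a random processor and obtain time $O(n/p+h)$. Here $h$ is only the height of the necessary part of the tree and need not be known. Sanders [14] combines random allocation with exact selection of the best boxes. Both methods transfer a number of boxes proportional to $n$. Hübschle-Schneider, Sanders and Müller [7] give a priority queue whose insertions stay local. They suggest random migrations to balance the load in branch and bound, and leave the analysis open.

**Other worst-case bounds.** Herley, Pietracaprina and Pucci [6] obtain deterministic time $O(n/p+h\log^2(np))$ on shared memory. Pietracaprina et al. [13] use constant memory per processor and lose a factor $h\cdot\mathrm{polylog}$ in time.

**Search with a known optimum.** If the optimal value is known, the necessary boxes can be handled in any order. Then $O(ph)$ transfers suffice, by the method of Wu and Kung [15] or by work stealing [3]. Wu and Kung also prove lower bounds for this setting. We know of no corresponding result for best-first search with efficiency near one.

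Several of our tools are borrowed. Grouping the smallest elements of a heap into clans is due to Frederickson [5]. Random allocation and the counting of rounds along a path follow [11]. Cutting at a random residue class of levels is the shifting technique of Baker [1]. Geometric restarts with a random offset are familiar from online search [10]. Estimating a search tree by sampling goes back to Knuth [12].

## 3 A New Parallel Approach

A processor that works best-first accumulates a long list of boxes, and sharing this list is expensive. We therefore send a short description of a piece of the tree, and the receiver recomputes the list. The difficulty is to do this so rarely that the repeated work is negligible.

### 3.1 Clans and Families

**Definition 3.** A *region* is the subtree of a box, called its *top*, from which the subtree of at most one proper descendant, called its *hole*, has been removed. A *clan* is a region with a *count* $j$ such that exactly the first $j$ boxes of the region have been handled. If there is a hole, its parent must be among them. The *priority* of the clan is its first unhandled box.

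Given the top, the name of the hole and the count $j$, any processor can *rebuild* the clan in $j$ steps by best-first search. Put $k=3\Delta$.

**Lemma 1.** *A clan with count $j\ge1$ can be split into at most $k$ clans with disjoint regions that contain all its unhandled boxes. Their tops are deeper than its top. Their counts are at most $j/2$ each and at most $j$ in total.*

*Proof.* The handled boxes form a tree with $j$ nodes. Let $c$ be a centroid of this tree. Remove from the region the top, the box $c$ and, if there is a hole, the lowest common ancestor of $c$ and the hole. All removed boxes are handled, and at most $3\Delta$ components remain.

The removed boxes together with the hole form a set closed under lowest common ancestors. Hence at most one element of this set is attached below each component, and each component is a region. The parent of its hole is handled. Its handled boxes form an initial segment of it. They are connected and avoid $c$, so there are at most $j/2$ of them. □

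The new clans are the *children* of the old one. Their *generation* is that of the old clan plus one. The initial clan has generation $0$, so generations never exceed $h$.

Clans are grouped into *families*, and each family lives on one processor. Children stay in the family of their parent. To *move* a clan means that it founds a new family on an independent, uniformly random processor, where it is rebuilt. The initial clan also founds a family on a random processor. No decision about selecting, splitting or moving clans will depend on these random processors.

**Lemma 2.** *Let jobs of size at most $y$ and total size at most $W$ be given to independent random processors. For $0<\delta\le1$, the expected maximal load is at most $(1+\delta)W/p+y\ln p/\delta$.*

*Proof.* The load $X$ of one processor satisfies
$$\mathbb E\,e^{\delta X/y}\le\exp\big((e^\delta-1)W/(py)\big).$$
Sum over the processors, apply Jensen's inequality, and use $e^\delta-1\le\delta+\delta^2$. □

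### 3.2 The Basic Method

Both new methods are instances of Algorithm 1. They differ in what happens between rounds, when clans may be moved and a bound called the *cap* may be changed. The cap is a box or $\infty$. Put

$$D=kS^2,\qquad P=(h+1)DS .$$

**Algorithm 1** The Basic Parallel Method

**Input:** the root, the bound $h$, integers $S\ge12$ and $Q\ge1$;
**Output:** $\tilde f$, after all necessary boxes have been handled;

```
choose r uniformly from {0, ..., S-1};
for i = 0, 1, 2, ... do                          {stage i}
  if i = 0 or i ≡ r (mod S) then                 {a new run}
    discard all clans;
    create one clan: the whole tree with count 0;
  end if
  for P rounds do
    select the Q clans with smallest priorities (all, if fewer);
    each selected clan handles its next 2^i boxes,  {a slice}
      stopping early if its count reaches D·2^i,
      its region is exhausted, or its next box exceeds the cap;
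    split all clans with count D·2^i; delete exhausted clans;
    if no clan has a priority v with lb(v) ≤ f~ then return f~;
  end for
end for
```

The method stops as soon as one run has handled all necessary boxes. A round of stage $i$ offers $Q$ *slots*, each for one slice. Its *nominal work* is $Q2^i$. Let $V$ be the total nominal work, and let $I$ be the least $i\ge0$ with $PQ2^i>2n$. Then

$$PQ2^I\le\max(4n,PQ),\qquad I=O(\log 2n).$$

**Lemma 3.** *A run creates at most $5PQ/S$ clans. Suppose that in every stage $i$ the cap is never below $v_m$, where $m=\min(n,PQ2^{i+1})$. Then the method stops in stage $I$ at the latest. Moreover $V\le V^*$, where $V^*$ is random only through $r$ and*
$$\mathbb E\,V^*\le(1+56/S)\,n+2PQ .$$

*Proof.* Fewer than $PQ2^{i+1}$ boxes are handled in slices up to the end of stage $i$. A clan split in stage $i$ inherited at most half of its count, so it handled at least $D2^{i-1}$ boxes itself. Hence a stage has at most $4PQ/D$ splits. A run has at most $S$ stages, so it creates at most $1+4kSPQ/D\le5PQ/S$ clans.

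Fix a stage $i$. Call a clan *urgent* if its priority is at most $v_m$. Every round begins with an urgent clan. For $m=n$ this holds because the method has not stopped, and otherwise because fewer than $m$ boxes have been handled.

Call a slot *good* if it handles $2^i$ boxes that are all at most $v_m$. If an urgent clan receives a slot that is not good, then it is split, is deleted, or ceases to be urgent. This happens at most once per clan.

Call a round *deficient* if fewer than $Q$ clans are urgent. In the other rounds all slots go to urgent clans. Give each urgent clan the value

$$D\cdot(\text{its generation})+(\text{number of its slices in this stage}).$$

The second term is less than $D$, since $D$ good slices force a split. Hence the values lie in $\{0,\dots,(h+1)D-1\}$. The smallest value never decreases. It increases in every deficient round, because all urgent clans are then selected. So there are at most $(h+1)D$ deficient rounds, and at most

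$$(h+1)DQ+5PQ/S=6PQ/S$$

slots of the stage are not good.

The good slots of one run handle distinct necessary boxes. A complete stage $I$ would have at least $PQ/2$ good slots and handle more than $n$ such boxes. So the method stops earlier.

The last run has nominal work at most $n+6PQ2^{I+1}/S$. If it starts in stage $i_0\ge1$, the earlier runs have nominal work less than $PQ2^{i_0}$. We may therefore take

$$V^*=n+12PQ2^I/S+PQ\sum_{1\le i\le I,\ i\equiv r \ (\mathrm{mod}\ S)}2^i .$$

Its expectation is at most $n+14PQ2^I/S$. □

It remains to keep the families small. Suppose that in a round of stage $i$

$$\text{no family handles more than } \frac{Q2^i}{pS^2\ln p}\text{ boxes.}\tag{1}$$

By Lemma 2 with $\delta=1/S$, the slices of this round then take expected time at most $(1+2/S)Q2^i/p$.

### 3.3 Moving Clans by Generations

**Theorem 1.** *Let $0<\varepsilon\le1/2$. There is a randomized method which, on every search tree of height at most $h$, has expected time at most*
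$$(1+\varepsilon)\,n/p+Bh\log 2n$$
*and sends at most $Bph\log 2n$ messages in expectation. Here $B=2^{O(1/\varepsilon)}\log^2(ph)$.*

*Proof.* Use Algorithm 1 with cap $\infty$ and $Q=p\lceil S^3k^S\ln p\rceil$. Choose a second random residue $r'$ modulo $S$. Whenever a clan whose generation is congruent to $r'$ is split, move all its children.

A family spans at most $S$ generations. It therefore has at most $k^{S-1}$ clans at any time, and (1) holds.

Each split clan handled at least half of its count itself, so the counts of all split clans sum to at most $2V$. The sequence of clans does not depend on $r'$. Hence the expected rebuilding work is at most $2\,\mathbb EV/S$. A single rebuilding in stage $i$ takes at most $D2^i$ steps, and $D\ln p\le Q/(pS)$. By Lemma 2 with $\delta=1$, rebuilding takes total expected time at most $5\,\mathbb EV/(pS)$.

A broadcast, reduction or barrier along a binary tree of processors costs $O(p)$ messages and $O(\log p)$ steps. Quickselect with random pivots finds the $Q$ best clans with an expected number $O(\log(PQ))$ of these operations, and the stopping test needs $O(1)$ more. A round moves at most $kQ$ clans. By Lemma 2, sending and reading these messages takes expected time $O(Q/p)$.

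There are $O(P\log 2n)$ rounds. The expected time is thus at most

$$(1+7/S)\,\mathbb EV/p+O\big(P\log 2n\cdot(Q/p+\log(PQ)\log p)\big).$$

The expected number of messages is $O(P\log2n\cdot(Q+p\log(PQ)))$. Apply Lemma 3 with $S=\lceil c/\varepsilon\rceil$ for a sufficiently large constant $c$. □

### 3.4 Moving Clans by Look-ahead

The factor $2^{O(1/\varepsilon)}$ arises because clans are moved blindly. We now let a random sample of the clans run ahead. A group of clans is moved only if the sample shows that it will grow much faster than the search as a whole.

Let $0<\varepsilon\le1/2$ and $L=\log(ph/\varepsilon)$. With sufficiently large constants $c$ and $c'$, put

$$H=\lceil c/\sqrt\varepsilon\,\rceil,\quad S=H^2,\quad R=2^H,\quad \ell=\lceil\log(HP)\rceil,$$

$$\lambda=\lceil ph/\varepsilon\rceil^{c'},\quad g=pPS,\quad K=\lambda RHPg,$$

$$Y^*=(3g)^HR^2\lambda D(3K)^\ell,\qquad Q=p\lceil S^2Y^*\ln p\rceil .$$

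Since $\log g$, $\log\lambda$ and $\ell$ are $O(L)$, we have

$$\log Q=O\big(L(H+L)\big).\tag{2}$$

Divide each run into at most $H$ *epochs* of $H$ stages, numbered $e=0,1,\dots$. The last epoch may be shorter. For an epoch with number $e$ whose first stage has slices of length $a$, put

$$M=PQRa,\qquad m_j=(3K)^jDRa\quad(0\le j\le\ell),\qquad y=(3g)^e\lambda m_\ell .$$

Throughout the epoch every count is at most $m_0$, and all counts together are less than $M$. The value of $y$ in the next epoch of the run is $3gRy$. Also

$$3gRy\le aY^*\le M.\tag{3}$$

One processor is the *leader*. It is told the description and priority of every clan after every round, and it makes all decisions. It uses the following test.

**Algorithm 2** lookAhead

**Input:** disjoint groups of clans, and integers $m$, $Y$ with $\lambda m\le Y\le M$;
**Output:** a new cap; some groups are dissolved;

```
ρ = λm/Y;  Z = ⌈6ρM⌉;
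sample each clan in the groups independently with probability ρ;
the leader rebuilds private copies of the sampled clans;
it runs one best-first search over their unhandled boxes,
  with at most m boxes per clan and at most Z boxes in total;
θ = the Z-th box of this search (∞ if there is none);
cap = min(cap, θ);
dissolve every group in which this search handled at least
  λm boxes, i.e. move all its clans;
discard the copies;
```

For a clan $\kappa$, let $x(\kappa,\theta)$ be the minimum of $m$ and the number of its unhandled boxes that are at most $\theta$.

**Lemma 4.** *Suppose that there are $N$ groups and that the counts in each sum to at most $b$. The expected number of handling steps in Algorithm 2, including all rebuilding, is $O((\lambda m+b)M/Y)$. Except with probability $(N+1)e^{-\lambda/4}$, the following statements hold.*

*a) $\theta\succeq v_{\min(n,M)}$.*

*b) Every group $G$ that is not dissolved satisfies $\sum_{\kappa\in G}x(\kappa,\theta)<2Y$.*

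*Proof.* Rebuilding the sample takes at most $\rho M$ steps in expectation. The search takes at most $Z\le7\rho M$ steps. At most $Z/(\lambda m)\le7M/Y$ groups are dissolved, and each costs at most $b$ steps.

We use the Chernoff bounds for a sum $X$ of independent variables in $[0,m]$:
$$\Pr(X\ge t)\le2^{-t/m}\quad(t\ge6\,\mathbb EX),\qquad \Pr(X<\mathbb EX/2)\le e^{-\mathbb EX/(8m)}.$$

The sum of $x(\kappa,v_{\min(n,M)})$ over the sample has mean at most $\rho M$. It reaches $6\rho M$ with probability at most $2^{-6\lambda}$. If it stays below this value, a) holds.

Fix a group $G$. As $\theta'$ runs through the boxes in order, $\sum_{\kappa\in G}x(\kappa,\theta')$ increases in steps of at most one. If it never reaches $2Y$, there is nothing to prove. Otherwise let $\theta_G$ be the first box at which it does. This box does not depend on the sample.

The sum over the sampled clans of $G$ at $\theta_G$ has mean $2\lambda m$. It is at least $\lambda m$ except with probability $e^{-\lambda/4}$. The same sum at $\theta$ is the number of boxes that the leader's search handled in $G$. So if $G$ is not dissolved, then $\theta\prec\theta_G$, which gives b). □

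We say that a test *fails* if a) or b) is violated.

A sample can miss a single clan that later grows enormously. For this reason a test only controls up to $m$ boxes per clan. We remove this restriction by applying tests recursively over time.

Number the rounds of an epoch from $0$. A *$j$-period* consists of the rounds $t2^j,\dots,(t+1)2^j-1$ for some $t$. The whole epoch lies in one $\ell$-period. At the beginning of a period, every clan starts its own *strand* of that period. Children stay in the strand of their parent. A moved clan leaves its strand and starts a new one.

The method makes exactly the following tests, and no other moves.

- Before round $0$ of an epoch, the cap is reset to $\infty$. Then lookAhead is applied to the families with $m=m_\ell$ and $Y=gRy$.
- Between the two halves of every $(j+1)$-period with $j<\ell$, lookAhead is applied to the strands of that period with $m=m_j$ and $Y=Km_j$.

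By (3), these arguments are admissible. The *weight* of a family is the count of its founder at the time of founding, plus the number of boxes that the family has since handled in slices.

**Lemma 5.** *As long as no test has failed, the following statements hold.*

*a) A strand of a $j$-period handles at most $m_j$ boxes in that period.*

*b) Every family has weight at most $y$ at the beginning of an epoch, and at most $3gRy$ throughout it.*

*Proof.* a) For $j=0$ a strand handles one slice. Consider a strand of a $(j+1)$-period. If it starts at the middle test or later, it is a strand of the second half, and the induction hypothesis applies.

Otherwise it handles at most $m_j$ boxes in the first half. If it is dissolved at the middle test, it ends there. If not, each of its clans $\kappa$ starts a strand of the second half. That strand handles at most $m_j$ boxes, all of which lie in the region of $\kappa$ and are at most $\theta$. So it handles at most $x(\kappa,\theta)$ boxes. By Lemma 4 b), the total over both halves is at most $m_j+2Km_j\le m_{j+1}$.

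b) A run begins with weight $0$. Assume the claim at the beginning of an epoch. If a family is not dissolved by the first test, then a) with $j=\ell$ and Lemma 4 b) show that it gains less than $2gRy$ in the epoch. A family founded during the epoch is a strand of the $\ell$-period, so its weight is at most $m_0+m_\ell\le y$. Thus all weights are at most $3gRy$, which is the next value of $y$. □

**Theorem 2.** *For all $p\ge2$, $h\ge1$ and $0<\varepsilon\le1/2$, there is an $(\varepsilon,C)$-efficient randomized method with*
$$\log C=O\big(L(\varepsilon^{-1/2}+L)\big),\qquad L=\log(ph/\varepsilon).$$

*Proof.* Use Algorithm 1 with the tests above, and add a safeguard. If the first stage $i$ with $PQ2^i>2\Delta^{h+1}$ ends without a stop, the leader solves the problem serially.

There are now $O(Ph)$ rounds and at most $PQ$ clans in each. All communication therefore takes $(pPQ)^{O(1)}$ messages and steps. The time never exceeds $(pPQ)^{O(1)}\Delta^{h+1}$, and some test fails with probability at most $(PQ)^{O(1)}e^{-\lambda/4}$. By (2), the product of these two quantities is at most $1$ if $c'$ is large enough. It suffices to consider executions without failure.

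For these, Lemma 4 a) gives the hypothesis of Lemma 3. Lemma 5 b) and (3) give condition (1). The clans and families are independent of the choice of processors, so the slices take expected time at most $(1+2/S)\,\mathbb EV^*/p$.

We charge all tests as if they were executed serially. At a middle test, the counts of a strand sum to at most $m_0+m_j\le2m_j$. By Lemma 4 the test costs $O(\lambda M/K)$ steps in expectation, and an epoch has at most $HP$ such tests. At the first test of an epoch, the counts of a family sum to at most $y$, so it costs $O(M/(gR))$. The expected cost of all tests in one epoch is therefore

$$O\Big(\frac{HP\lambda M}{K}+\frac M{gR}\Big)=O\Big(\frac{Qa}{pS}\Big).$$

The values $a$ of different epochs are distinct powers of two, none larger than $2^I$. So all tests together cost $O((n+Q)/(pS))$.

The expected time is thus $(1+O(1/S))\,n/p+(pPQ)^{O(1)}$. Since $S\ge c^2/\varepsilon$, the theorem follows from (2). □

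## 4 Lower Bounds

### 4.1 Notations and Preliminaries

All trees in this section are binary. A *block of size $s$* is a fixed balanced binary tree with $s$ leaves and $2s-1$ boxes. One leaf, chosen uniformly and independently of everything else, is its *needle*. Whatever we attach *below a block* has its root as the only child of the needle. Needles can be recognized only by handling them.

Each tree consists of *levels*, and all boxes of level $t$ have lower bound $t$. In the *plain* tree all upper bounds are $\infty$, so every box is necessary. To *put a goal* on a box of level $t$ means to give it upper bound $t$. Then exactly the levels up to $t$ are necessary. Until the goal is handled, the execution agrees with that on the plain tree.

The *waste* of an execution is $p\cdot\text{time}-n$. It is at least the number of repeated handlings.

### 4.2 The Price of High Efficiency

We build a tree whose parts die out slowly, until one part carries all the work. This part must be shared among the processors. Sharing it requires either many messages or repeated work. The method cannot tell in advance which part will survive, or when the search will end.

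Let $q\ge2$ be an integer, $F=2^q$ and $T=q^2$. Let $s$ be a multiple of $p$. The tree has levels $0,\dots,T+1$.

- Level $0$ starts with a complete binary tree with $F$ leaves. Each of them is the root of a block of size $s_0=Fs$. Such a block with everything below it is a *sector*.
- Below each of these blocks, level $1$ starts with a complete binary tree with $F$ leaves. Each of them is the root of a *chain* of blocks, one below the other. The block of a chain on level $t\ge1$ has size $s_t=64^ts$.
- The sectors are ranked uniformly at random. The chains of a sector reach level $t$ if and only if its rank is at most $F_t=\max(1,F2^{-\lfloor t/q\rfloor})$.

The sector of rank one is the *winner*. It is the only sector on level $T$. By *leaves of level $t$* we mean the leaves of its blocks. Their number is $M_t=F_tF64^ts$, and $32\le M_{t+1}/M_t\le64$. The levels up to $t$ contain $n_t\le3M_t$ boxes. Put $d_t=6M_t/p$.

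Consider the execution of a method on the plain tree, and suppose that it sends at most $C$ messages in expectation. The *window* of level $t$ is the time interval $(d_t,d_{t+1}]$ for $1\le t<T$, and $(0,d_1]$ for $t=0$.

A *passage* on level $t$ is a pair of a processor and a block of that level with two properties. The processor handles no leaf of the block before the window, and it handles the needle within the window. Let $N_t$ be the number of handlings of level-$t$ leaves within the window.

**Lemma 6.** *The expected number of passages on level $t$ is at most $6\,\mathbb EN_t/s_t+C'$, where*
$$C'=1+C(1+\ln\Gamma),\qquad\Gamma=(p+1)\,p\,d_T\,2^{w+1}.$$

*Proof.* Fix the random bits, the ranking and one processor. Up to time $d_T$, its behavior is determined by the tree and by the list $\sigma$ of messages it reads, with their times and senders. Each entry has at most $\Gamma/(p+1)$ possible values. Hence $\sum_\sigma\Gamma^{-|\sigma|}\le1+1/p$.

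Fix any list $\sigma$ and simulate the processor alone with these messages. Stop if a message transfers a box that does not exist. Call a block of level $t$ *named* if some box in $\sigma$ lies strictly below one of its leaves. At most $|\sigma|$ blocks are named. Condition on all needles except those of the unnamed blocks of level $t$. The simulated processor can learn about these needles only by handling leaves.

Call a handling within the window a *trial* if it concerns a new leaf of an unnamed block of level $t$, and in this block the processor

- handled no leaf before the window,
- has not yet handled the needle, and
- has so far handled fewer than $s_t/2$ distinct leaves.

Given the past, a trial hits the needle with probability at most $2/s_t$. Put

$$\Phi_\sigma=(\text{number of hits})-4\,(\text{number of trials})/s_t .$$

Since $1+2(e-1)/s_t\le e^{4/s_t}$, we have $\mathbb E\,e^{\Phi_\sigma}\le1$.

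Now let $\sigma$ be the list that actually occurs. Summing over all lists gives $\mathbb E\,e^{\Phi_\sigma-|\sigma|\ln\Gamma}\le1+1/p$. By Jensen's inequality,

$$\mathbb E\,\Phi_\sigma\le\mathbb E|\sigma|\ln\Gamma+1/p .$$

Every passage of the processor is a hit, or lies in a named block, or uses at least $s_t/2$ handlings of leaves within the window. Summing over the processors proves the claim. □

**Lemma 7.** *Let $0\le t<T$. For each sector $\varphi$, let $X_\varphi\ge0$ be determined by the levels up to $t+1$, their needles, and the execution up to time $d_{t+1}$. Suppose that $X_\varphi=0$ if $\varphi$ does not reach level $t$. There is an event $B_t$ of probability at most $6\cdot16^{-q}$, the same for all such variables, with*
$$\mathbb E\big[X_{\rm winner}\,;\ \text{not }B_t\big]\le\frac4{F_t}\,\mathbb E\sum_\varphi X_\varphi .$$

*Proof.* Put $t'=t+1+q$, so that $F_{t'}\ge F_t/4$. If $t'\ge T$, then $F_t\le4$ and we take $B_t$ empty.

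Otherwise let $B_t$ be the event that a needle of level $t'$ is handled by time $d_{t+1}$. Until this happens, the execution agrees with that on the tree cut off below level $t'$. The latter execution does not depend on the needles of level $t'$, and it handles at most $6M_{t+1}$ boxes by time $d_{t+1}$. Hence

$$\Pr(B_t)\le6M_{t+1}/s_{t'}\le6F^2/64^q=6\cdot16^{-q}.$$

Condition on the random bits, the needles and the cut tree. This determines whether $B_t$ occurs and, if it does not, all $X_\varphi$. The winner is still uniform among the $F_{t'}$ sectors that reach level $t'$. □

**Theorem 3.** *There are positive absolute constants $c_1,c_2,p_0,\varepsilon_0$ with the following property. If*
$$p\ge p_0,\qquad0<\varepsilon\le\varepsilon_0,\qquad h\ge c_1\varepsilon^{-1}(\varepsilon^{-1}+\log p),$$
*then every $(\varepsilon,C)$-efficient method, randomized or not, has $C\ge2^{c_2/\sqrt\varepsilon}/w$.*

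*Proof.* Take $q=\lfloor c/\sqrt\varepsilon\rfloor$ with a small constant $c$, and $s=p\lceil F/\varepsilon\rceil$. The tree has height $O(\varepsilon^{-1}(\varepsilon^{-1}+\log p))$, and $\ln\Gamma=O(w)$. We may assume $C\le F$. If a goal is put on a uniformly random leaf of level $t$, the expected waste is then at most $\varepsilon n_t+pC\le2\varepsilon n_t$.

*Step 1: there is little late work.* Let $U_t$ be the fraction of level-$t$ leaves that are unhandled at time $d_t$ in the plain execution. If the goal is among them, the waste is at least $pd_t-n_t\ge n_t$. Hence

$$\mathbb EU_t\le2\varepsilon .$$

Next, for $t\le T$, put the goal on level $t+1$. At most $6M_t\le M_{t+1}/5$ boxes are handled by time $d_t$. Given the plain execution, the goal is therefore still unhandled at that time with probability at least $4/5$. It follows that the expected number of repeated handlings up to time $d_t$ in the plain execution is $O(\varepsilon M_t)$.

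For $1\le t<T$, a handling counted by $N_t$ is either a repetition or concerns a leaf that was unhandled at time $d_t$. So $\mathbb EN_t=O(\varepsilon M_t)$. By Lemma 6, the expected number of passages on level $t$ is

$$O(\varepsilon F_tF+C').\tag{4}$$

*Step 2: few processors enter a sector early.* Call a processor an *insider* of a sector if it handles a level-1 leaf of that sector by time $d_1$. It must have made a passage on level $0$ in this sector, or received one of the sector's boxes. We have $N_0\le6M_1$ and $M_1/s_0\le64F$. By Lemma 6, the expected number of pairs of a sector and one of its insiders is

$$O(F+C').\tag{5}$$

*Step 3: the winner must be shared.* Consider a chain of the winner none of whose boxes is sent by time $d_T$. Suppose that a processor handles a level-$(t+1)$ leaf of this chain by time $d_{t+1}$, where $1\le t<T$. Then it has handled the level-$t$ needle of the chain by that time. Either this is a passage, or it handled a level-$t$ leaf of the chain by time $d_t$.

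By downward induction, a processor that handles a level-$T$ leaf of the chain by time $d_T$ has made a passage in the chain or is an insider of the winner.

Let $X_0$ be the number of insiders of the winner. For $t\ge1$, let $X_t$ be the number of passages on level $t$ in the winner. Let $\mu$ be the number of messages. By time $d_T$, an insider handles at most a fraction $6/p$ of the level-$T$ leaves. Each chain contains a fraction $1/F$ of them. Therefore

$$1\le U_T+\frac{6X_0}{p}+\frac{\mu}{F}+\sum_{t=1}^{T-1}\frac{X_t}{F}.$$

Take expectations on the event that no $B_t$ occurs. Lemma 7 together with (4) and (5) gives

$$1-6T\,16^{-q}\le O\Big(\frac1p+T\varepsilon+\frac{TC'}F\Big).$$

We have $T\varepsilon\le c^2$. For small $c$, large $p_0$ and small $\varepsilon_0$, this forces $C'=\Omega(2^q/q^2)$. Since $C'=1+O(Cw)$, the theorem follows. □

**Corollary 1.** *Fix $\gamma>3$. Let $p\ge p_0$, $h\ge\varepsilon^{-3}$ and $p,h,w\le\varepsilon^{-\gamma}$. For all sufficiently small $\varepsilon$, the infimum $C^*$ of all $C$ for which an $(\varepsilon,C)$-efficient method exists satisfies*
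$$\Omega\big(\varepsilon^{-1/2}\big)\le\log C^*\le O_\gamma\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big).$$

*Proof.* Here $L$ and $\log w$ are $O_\gamma(\log(1/\varepsilon))$. Apply Theorems 2 and 3. □

### 4.3 Dependence on the Height and the Number of Processors

**Theorem 4.** *Let $A\ge1$ and $p\ge2^{13}A^2$. Let $s$ be a multiple of $p$ and $J$ an even positive integer. For every method there is a tree with $n=J(2s-1)$ and height at most $J\log(4s)$ on which the expected time exceeds $An/p$ or the expected number of messages is at least $pJ/(1024A)$.*

*Proof.* Take the plain tree formed by $J$ blocks of size $s$, one below the other. Let $t_j$ be the first time at which needle $j$ is handled, and let $t_0=0$. Put $\beta=16A$ and $\tau=\beta s/p$.

Fix an even $j$ and condition on the execution up to time $t_{j-2}$. Let $X$ be the number of processors that would handle needle $j-1$ within the next $\tau$ steps if they read no further message. Then $\mathbb EX\le p\tau/s=\beta$. Hence $X>p/(8\beta)$ has probability at most $1/4$.

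Let $\mu_j$ be the number of messages read in $(t_{j-2},t_j]$. If $t_j-t_{j-2}\le\tau$, at most $X+\mu_j$ processors work in block $j$ up to time $t_j$. If in addition $X,\mu_j\le p/(8\beta)$, then needle $j$ is among the first $s/4$ distinct leaves handled in its block. This event has probability at most $1/4$.

So with probability at least $1/2$ we have $t_j-t_{j-2}>\tau$ or $\mu_j>p/(8\beta)$. Summing over the even $j$ gives

$$\frac{\mathbb E(\text{time})}{\tau}+\frac{8\beta}{p}\,\mathbb E(\text{messages})\ge\frac J4 .$$

If the expected time is at most $An/p$, the first term is at most $J/8$. □

For fixed $\varepsilon$ and large $s$, the method of Theorem 1 takes expected time at most $2n/p$ on these trees. Its number of messages is within a factor $O(B\log^2n)$ of this lower bound.

### 4.4 Repetition and Randomization Are Necessary

**Theorem 5.** *Let $A\ge1$ be fixed and $h$ sufficiently large. Consider the binary search trees of height at most $h$ with $n\ge2^{h/3}$.*

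*a) Let $p\ge20A$. Suppose that a randomized method never handles a box twice and has expected time at most $An/p$ on all these trees. Then on one of them it sends $\Omega((n/A)^{1/3})$ messages in expectation.*

*b) Let $p$ be even. Suppose that a deterministic method has time at most $1.01\,n/p$ on all these trees. Then on one of them it sends at least $n/60$ messages.*

*Proof.* a) Level $0$ is a complete binary tree with $F^2$ leaves. These lie in $F$ disjoint subtrees with $F$ leaves each, called sectors. Each of these leaves has as its only child the root of a block of size $s=\lceil128AF\rceil$, and these blocks form level $1$. One random sector is the winner. Below each of its blocks we attach a balanced tree with $Fs$ leaves, and these trees form level $2$.

The height is $5\log F+O_A(1)$. Take $F$ to be the largest power of two for which it is at most $h$. The *cut tree* is obtained by omitting level $2$. The plain full tree and the plain cut tree have $n=\Theta(AF^3)$, and $n\le5F^2s$. Let $C$ bound the expected number of messages on all these plain trees.

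Put $d=16AF^2/p$ and consider the plain execution on the cut tree up to time $d$. It is independent of the winner and of the needles. We have three estimates.

- Put a goal on a random leaf of level $0$ and apply Markov's inequality to the time. This shows that the expected fraction of level-0 leaves unhandled at time $d$ is at most $1/8$.
- A needle of the winner is handled with probability at most $pd/(Fs)\le1/8$.
- A level-0 box of the winner is sent with probability at most $C/F$.

Outside the last two events, the execution on the full tree is the same up to time $d$. Since no box is handled twice, all level-0 leaves of the winner that are handled by then are handled by one processor. Another processor can work below such a leaf only if a box below it is sent.

Level $2$ has $F^2s$ leaves. A single processor handles an expected fraction of at most $5A/p$ of them. Hence

$$1\le\frac18+\frac18+\frac{2C}F+\frac{5A}p,$$

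which gives $C\ge F/4$.

b) Put $\varepsilon=1/100$. Level $0$ is a complete binary tree with $n_0=2^h-1$ boxes. Color half of the processors red and half blue. The *owner* of a box is the processor that handles it first, with ties broken by processor number.

Run the method with all upper bounds $\infty$. Give a leaf of level $0$ one child, on level $1$, if and only if its owner is red. This defines a plain tree with $n=n_0+x\le2n_0$, where $x$ is the number of red leaves of level $0$. Let $C$ be the number of messages and $\omega\le\varepsilon n$ the waste.

Putting a goal on the level-0 leaf that is handled last shows that level $0$ is complete by time $(1+\varepsilon)n_0/p$. So the blue processors own at most $(1+\varepsilon)n_0/2$ of its boxes. If $u$ is the number of red inner boxes of level $0$, then $u+x\ge(1-\varepsilon)n_0/2$.

A blue box with a red parent requires a message or a second handling of the parent. The number $\chi$ of such boxes is therefore at most $C+2\omega$. Counting the children of red inner boxes gives $2u\le u+x+\chi$. Hence

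$$2x+\chi\ge(1-\varepsilon)n_0/2 .$$

The blue processors make at least $n/2$ steps. Thus $n/2\le(1+\varepsilon)n_0/2+\chi+\omega$, that is,

$$x\le\varepsilon n_0+2\chi+2\omega .$$

Together these inequalities give $(1-\varepsilon)n_0/2\le30\varepsilon n_0+5C$. So $C\ge n/60$. □

## 5 Comparison

The table collects the upper bounds. Here $B=2^{O(1/\varepsilon)}\log^2(ph)$ and $L=\log(ph/\varepsilon)$.

| Approach | Time | Messages |
|---|---|---|
| Karp and Zhang [11] | $O(n/p+h)$ | proportional to $n$ |
| Moving by generations (Theorem 1) | $(1+\varepsilon)n/p+Bh\log2n$ | $Bph\log2n$ |
| Moving by look-ahead (Theorem 2) | $(1+\varepsilon)n/p+C$ | $C=2^{O(L(\varepsilon^{-1/2}+L))}$ |

For fixed $p$ and $\varepsilon$, Theorem 1 uses a number of messages polynomial in $h$. By Theorem 5 a), every method that only redistributes unhandled boxes needs a number exponential in $h$ on some trees, if it is to keep a constant efficiency and $p$ is large enough. This includes transfer on demand. The three requirements of [8] can thus be met together if an $\varepsilon$-fraction of extra work is accepted, and Corollary 1 gives the price of making this fraction small.

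Two questions remain open. The bounds in Corollary 1 differ by a factor $\log(1/\varepsilon)$ in the exponent. We also do not know whether one method can combine the exponent $\varepsilon^{-1/2}$ of Theorem 2 with the almost linear dependence on $ph$ of Theorem 1.

## Literature

[1] Baker, B. S., Approximation algorithms for NP-complete problems on planar graphs, Journal of the ACM 41, 153–180, 1994.

[2] Berner, S., Parallel methods for verified global optimization: practice and theory, Journal of Global Optimization 9, 1–22, 1996.

[3] Blumofe, R. D., Leiserson, C. E., Scheduling multithreaded computations by work stealing, Journal of the ACM 46, 720–748, 1999.

[4] Eckstein, J., How much communication does parallel branch and bound need?, INFORMS Journal on Computing 9, 15–29, 1997.

[5] Frederickson, G. N., An optimal algorithm for selection in a min-heap, Information and Computation 104, 197–214, 1993.

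[6] Herley, K. T., Pietracaprina, A., Pucci, G., Fast deterministic parallel branch-and-bound, Parallel Processing Letters 9, 325–333, 1999.

[7] Hübschle-Schneider, L., Sanders, P., Müller, I., Communication efficient algorithms for top-k selection problems, arXiv:1502.03942, 2015.

[8] Ibraev, S., A new parallel method for verified global optimization, Dissertation, Universität Wuppertal, 2001.

[9] Jinnai, Y., Fukunaga, A., On hash-based work distribution methods for parallel best-first search, arXiv:1706.03254, 2017.

[10] Kao, M.-Y., Reif, J. H., Tate, S. R., Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem, Information and Computation 131, 63–79, 1996.

[11] Karp, R. M., Zhang, Y., Randomized parallel algorithms for backtrack search and branch-and-bound computation, Journal of the ACM 40, 765–789, 1993.

[12] Knuth, D. E., Estimating the efficiency of backtrack programs, Mathematics of Computation 29, 121–136, 1975.

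[13] Pietracaprina, A., Pucci, G., Silvestri, F., Vandin, F., Space-efficient parallel algorithms for combinatorial search problems, arXiv:1306.2552, 2013.

[14] Sanders, P., Randomized priority queues for fast parallel access, Journal of Parallel and Distributed Computing 49, 86–97, 1998.

[15] Wu, I.-C., Kung, H. T., Communication complexity for parallel divide-and-conquer, Proceedings of the 32nd IEEE Symposium on Foundations of Computer Science, 151–162, 1991.
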